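# Exact Analysis of Unconstrained Nonlinear MPC Schemes under Bounds between Optimal Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control without terminal constraints or costs for nonlinear discrete time systems with nonnegative stage costs and solvable finite horizon problems. The established stability condition requires bounds $V_i\le\gamma_iV_1$ on the optimal value functions. We replace $V_1$ by $V_k$ for any $k\le N-m$, where $N$ is the prediction horizon and $m$ the control horizon, and derive a closed formula for a suboptimality index which reduces to the known one for $k=1$. A positive index bounds the closed-loop cost. Under the usual comparison function bounds on $V_N$ it also yields asymptotic stability, although $V_N$ may increase along the closed loop. For constant $\gamma_i$, the formula is exact in the worst case over all systems and minimizers, and a guarantee for $m=1$ carries over to all time varying control horizons up to $N-k$. Moreover, for any finite family of bounds $V_i\le\gamma V_j$, $j<i\le N$, and any constant control horizon, a finite linear feasibility problem decides whether a stability guarantee exists.

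## I. INTRODUCTION

Model predictive control (MPC) approximates the solution of an infinite horizon optimal control problem by a sequence of problems with finite horizon $N$. The first $m$ elements of each optimal control sequence are applied, and the optimization is then restarted from the state reached, see [1], [2].

Truncating the horizon may destroy stability and performance. One remedy is to add terminal constraints and costs [3]. Our subject is unconstrained MPC, which uses neither and relies on properties of the optimal value functions $V_i$, cf. [4]–[7] and the relaxed dynamic programming approach of [8], [9]. Grüne [10] obtained a suboptimality index from a linear program describing one MPC step. Grüne, Pannek, Seehafer and Worthmann [11], [12] gave a closed formula for this index. Their result [12, Theorem 2], which is our starting point, assumes $V_i\le\gamma_iV_1$. This condition fails if a state is free of cost now but not later, and the constants are large if the stage cost is nearly semidefinite.

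Semidefinite costs have been treated by detectability [6] and observability [13, Appendix A], and observability inequalities serve a similar purpose for the wave equation in [15]. The linear programming analysis was extended to detectable costs by Köhler, Zeilinger and Grüne [14]. It uses an auxiliary state measure and a storage function and, like [10]–[12], rests on the decrease of a Lyapunov function in each MPC step. More recently, [16] enlarged the certified region by weighting a tail of the cost, and [17] characterized descent in each step by comparing consecutive value functions.

Here we leave the MPC scheme unchanged and weaken the hypothesis of [12] to $V_i\le\gamma_iV_k$, with no auxiliary functions. For $m<k$, the function $V_N$ may then increase along the closed loop, however large $N$ is. We therefore analyse the entire closed-loop solution rather than a single step. This gives the following results.

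- A closed formula for a suboptimality index holds for every $k\le N-m$ and contains that of [12] (Theorem 2). A bound $V_\infty\le MV_k$ for some $k$ and $M$ is also necessary for an estimate of the closed-loop cost by a multiple of $V_N$ (Corollary 8).
- For any finite family of bounds $V_i\le\gamma V_j$, $j<i\le N$, we characterize the best index valid for all systems obeying them. For constant $m$, either this index is positive or MPC has a periodic orbit on a finite-state system from the class. A finite linear feasibility problem decides which case occurs (Theorem 9).
- For the bound $V_N\le MV_k$ the closed formula is exact (Theorem 11). For instance, $V_N\le(1+\delta)V_{N-1}$ guarantees finite closed-loop cost for $m=1$ if and only if $\delta<1/(N-1)$ (Corollary 13).
- Under the same bound, a positive index for $m=1$ remains valid for all time varying control horizons up to $N-k$, and this limit cannot be raised (Theorem 14).

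Throughout, the bounds are assumed on the whole state constraint set and minimizers are assumed to exist. Asymptotic stability needs comparison function bounds on $V_N$ in addition. Exactness refers to the worst case over systems on metric spaces and over the choice of minimizers.

Section II fixes the setting, and Section III contains the stability condition. Its exactness is examined in Section IV and time varying control horizons in Section V. An example and conclusions follow in Sections VI and VII.

## II. PROBLEM FORMULATION

We consider
$$x(n+1)=f(x(n),u(n))$$
on metric spaces $X$ and $U$ with constraint sets $\mathbb X\subseteq X$ and $\mathbb U\subseteq U$. A control sequence is admissible if it takes values in $\mathbb U$ and its trajectory $x_u(\cdot\,;x)$ stays in $\mathbb X$. The stage cost $\ell:X\times U\to\mathbb R_{\ge0}$ vanishes at an admissible equilibrium $(x^\star,u^\star)$ and may vanish elsewhere, too. For $i\in\mathbb N\cup\{\infty\}$ let
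$$V_i(x)=\inf_{u\text{ admissible}}\ \sum_{n=0}^{i-1}\ell(x_u(n;x),u(n)),\qquad V_0=0 .$$
As in [12], a minimizer is assumed to exist for every $x\in\mathbb X$ and every finite $i$. Note that $V_i$ is nondecreasing in $i$.

**Definition 1 (Closed-loop solution).** Let $N\ge2$ and control horizons $m_h\in\{1,\dots,N-1\}$, $h\in\mathbb N_0$, be given. The update times are $\sigma(h)=m_0+\dots+m_{h-1}$. A trajectory $(x(n),u(n))_{n\ge0}$ is a *closed-loop solution* if, for every $h$, the controls $u(\sigma(h)),\dots,u(\sigma(h+1)-1)$ are the first $m_h$ elements of some minimizer for $V_N(x(\sigma(h)))$. Its accumulated and total costs are
$$L(t)=\sum_{n=0}^{t-1}\ell(x(n),u(n)),\qquad J^{\rm cl}=\lim_{t\to\infty}L(t).$$

We aim at the performance estimate
$$\alpha J^{\rm cl}\le V_N(x(0))\le V_\infty(x(0)) \tag{1}$$
with $\alpha\in(0,1]$ and at the decay estimate
$$V_N(x(n))\le\alpha^{-1}(1-\alpha)^{\lfloor n/(2N)\rfloor}\,V_N(x(0)),\qquad n\in\mathbb N_0. \tag{2}$$
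Suppose that there are $\mathcal K_\infty$-functions $\underline\eta,\bar\eta$ with
$$\underline\eta(d_X(x,x^\star))\le V_N(x)\le\bar\eta(d_X(x,x^\star)),\qquad x\in\mathbb X. \tag{3}$$
Then (2) implies asymptotic stability of $x^\star$.

*Notation:* $\kappa(t)=\max\{h:\sigma(h)\le t\}$ is the index of the latest update. A *growth bound* is an inequality $V_i\le\gamma V_j$ on $\mathbb X$ with $1\le j<i\le N$ and $\gamma\ge1$. The letter $\mathcal B$ denotes a finite family of growth bounds. Empty products and $0^0$ equal one, and $0\cdot\infty=0$.

## III. STABILITY CONDITION

**Theorem 2.** Let $N,m,k\in\mathbb N$ with $k\le N-m$, and let $\gamma_{k+1},\dots,\gamma_N\ge1$ satisfy
$$V_i(x)\le\gamma_iV_k(x),\qquad x\in\mathbb X,\quad i=k+1,\dots,N. \tag{4}$$
For $\nu\in\mathbb N$ and $n\in\mathbb N_0$ define
$$i_\nu=\nu k+m\min\Big\{1,\Big\lfloor\frac{N-\nu k}{m}\Big\rfloor\Big\},\qquad q_\nu=1-\frac1{\gamma_{i_\nu}},\qquad \varepsilon_n=\prod_{\nu=1}^{\lfloor n/k\rfloor}q_\nu ,$$
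and let $\rho=q_{N+1}\cdots q_{N+m}$. Assume that
$$\alpha=\alpha_{N,m}:=1-\frac{\varepsilon_N+\varepsilon_{N+m}+\dots+\varepsilon_{N+(k-1)m}}{(1-\varepsilon_{N-m})(1-\rho)} \tag{5}$$
is positive. Then every closed-loop solution with constant control horizon $m$ satisfies (1) and (2). If (3) holds as well, $x^\star$ is asymptotically stable.

The indices $i_\nu$ lie in $\{k+1,\dots,N\}$. Indeed, $i_\nu=\nu k+m$ for $\nu k\le N-m$, and $i_\nu=N-((N-\nu k)\bmod m)$ otherwise. In the second range $i_\nu$ has period $m$, so $\varepsilon_{n+km}=\rho\,\varepsilon_n$ for $n\ge N-m$. Hence, whatever its sign,
$$\alpha_{N,m}=1-\frac{1}{1-\varepsilon_{N-m}}\sum_{l=0}^\infty\varepsilon_{N+lm}. \tag{6}$$

For the proof we record, for all $t\le n$, the least cost up to time $n$ among the trajectories which follow the closed loop up to time $t$. The relevant properties of these numbers are as follows.

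**Definition 3 (Cost array).** Let $N$, $(m_h)$ and $\mathcal B$ be given. A real function $F$ on the integer pairs $0\le t\le n$ is a *cost array* if

- **(A1)** $F(0,0)=0$ and $F$ is nondecreasing in each argument;
- **(A2)** $F(\sigma(h+1),\sigma(h)+N)=F(\sigma(h),\sigma(h)+N)$ for all $h$;
- **(A3)** for each bound $V_i\le\gamma V_j$ in $\mathcal B$ and all $t\le s$,
$$F(t,s+j)\ge\Big(1-\frac1\gamma\Big)F(t,s)+\frac1\gamma F(t,s+i).$$

We write
$$A_h=F(\sigma(h),\sigma(h)+N),\qquad g_0=A_0,\qquad g_{h+1}=A_{h+1}-A_h,\qquad |F|=\sup F.$$
By (A1), $g_h\ge0$ and $|F|=\lim_tF(t,t)=\lim_hA_h$.

**Lemma 4.** If a system obeys $\mathcal B$, then every closed-loop solution defines a cost array
$$F(t,n)=L(t)+V_{n-t}(x(t))$$
with $A_0=V_N(x(0))$ and $|F|=J^{\rm cl}$.

*Proof.* Monotonicity in $n$ is that of $V_i$ in $i$. Monotonicity in $t$ follows from
$$V_{n-t}(x(t))\le\ell(x(t),u(t))+V_{n-t-1}(x(t+1)).$$
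Property (A2) is Bellman's principle for the minimizer used at time $\sigma(h)$.

For (A3), take a minimizer for $V_{s+j-t}(x(t))$. Let $y$ be its state after $s-t$ steps, and let $c$ be $L(t)$ plus the cost of these steps. Then
$$F(t,s+j)=c+V_j(y),\qquad F(t,s)\le c,\qquad F(t,s+i)\le c+V_i(y)\le c+\gamma V_j(y).$$
The convex combination of the two inequalities with weights $1-1/\gamma$ and $1/\gamma$ is (A3). ∎

This argument is related to the estimates for value iteration in [8], [9]. The main step is to convert it into a renewal inequality for the increments $g_h$.

**Lemma 5.** Let $F$ be a cost array for the bounds (4), and let $m_h\le N-k$ for all $h$. Assume either that $m_h\equiv m$, or that $\gamma_i\equiv M$, in which case $q_\nu=1-1/M$ for all $\nu$. Then
$$(1-\varepsilon_{N-m_h})\,g_{h+1}\le\sum_{p=0}^h\varepsilon_{N+\sigma(h)-\sigma(p)}\,g_p,\qquad h\in\mathbb N_0. \tag{7}$$

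*Proof.* Fix $h$. For those $\nu\in\mathbb N_0$ for which $s_\nu:=\sigma(h)+N-\nu k$ is nonnegative, put
$$t_\nu=\min\{s_\nu,\sigma(h+1)\},\qquad l_\nu=\kappa(t_\nu),\qquad P_\nu=F(t_\nu,s_\nu).$$
By (A2), $P_0=A_h$.

Let $\nu\ge1$ and $i=\sigma(l_\nu)+N-s_\nu$. Clearly $i\le N$. If $l_\nu=h+1$, then $i=m_h+\nu k>k$. Otherwise $s_\nu<\sigma(l_\nu+1)$, and therefore $i>N-m_{l_\nu}\ge k$. For constant $m$ we have
$$l_\nu=h+\min\{1,\lfloor(N-\nu k)/m\rfloor\},$$
which gives $i=i_\nu$. Under either assumption of the lemma we thus have $1-1/\gamma_i=q_\nu$. Now (A1) and (A3) yield
$$P_{\nu-1}\ge F(t_\nu,s_\nu+k)\ge q_\nu P_\nu+(1-q_\nu)F(t_\nu,\sigma(l_\nu)+N)\ge q_\nu P_\nu+(1-q_\nu)A_{l_\nu}. \tag{8}$$
Iterating (8) and dropping the last, nonnegative $P_\nu$ gives
$$A_h\ge\sum_{\nu\ge1,\ s_\nu\ge0}q_1\cdots q_{\nu-1}(1-q_\nu)A_{l_\nu}.$$

We insert $A_l=g_0+\dots+g_l$. For $p\le h+1$, the term $g_p$ occurs in $A_{l_\nu}$ exactly if $\sigma(p)\le s_\nu$, that is, if $\nu\le\lfloor(N+\sigma(h)-\sigma(p))/k\rfloor$. Its coefficients telescope, and we obtain
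$$\sum_{p=0}^hg_p\ge\sum_{p=0}^{h+1}\big(1-\varepsilon_{N+\sigma(h)-\sigma(p)}\big)g_p .$$
This is (7). ∎

**Lemma 6.** Consider a set of control horizon sequences which is closed under deleting the first entry. If all associated closed-loop solutions satisfy (1) with the same $\alpha\in(0,1]$, then they satisfy (2).

*Proof.* Let $R(n)=J^{\rm cl}-L(n)$. The closed-loop controls are admissible, so
$$V_N(x(n))\le R(n)-R(n+N)\qquad\text{for every }n.$$
From an update time $\tau$ onwards the trajectory is again a closed-loop solution. Hence $\alpha R(\tau)\le V_N(x(\tau))$, and thus $R(\tau+N)\le(1-\alpha)R(\tau)$. Each interval $[n,n+N]$ contains an update time, so $R(n+2N)\le(1-\alpha)R(n)$. The claim follows from $V_N(x(n))\le R(n)$ and $R(0)\le V_N(x(0))/\alpha$. ∎

*Proof of Theorem 2.* Take the array from Lemma 4. Divide (7) by $1-\varepsilon_{N-m}>0$ and sum over $h=0,\dots,H-1$. By (6),
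$$A_H-A_0\le\frac{1}{1-\varepsilon_{N-m}}\sum_{p=0}^{H-1}g_p\sum_{l=0}^\infty\varepsilon_{N+lm}\le(1-\alpha)A_H .$$
Thus $\alpha A_H\le A_0$, and $H\to\infty$ gives (1). Lemma 6 gives (2), and (3) then yields asymptotic stability. ∎

**Remark 7.** For $k=1$, put
$$\pi_1=\prod_{i=m+1}^N\Big(1-\frac1{\gamma_i}\Big),\qquad \pi_2=\prod_{i=N-m+1}^N\Big(1-\frac1{\gamma_i}\Big).$$
Then $\varepsilon_{N-m}=\pi_1$, $\varepsilon_N=\pi_1\pi_2$ and $\rho=\pi_2$. So (5) reads
$$\alpha=1-\frac{\pi_1\pi_2}{(1-\pi_1)(1-\pi_2)},$$
which is the formula of [12, Theorem 2].

The relaxed Lyapunov inequality of that theorem is recovered as well. For $h=0$, the inequalities (8) with $\nu\le N-m$ give $A_0\ge\pi_1L(m)+(1-\pi_1)A_1$, and the remaining ones give $L(m)\ge(1-\pi_2)A_0$. Together these imply $A_1-A_0\le(1-\alpha)L(m)$, that is,
$$V_N(x(m))\le V_N(x(0))-\alpha L(m).$$

If $k$ divides both $m$ and $N$, one can apply [12] to the system in which $k$ steps are merged into one. This device is unavailable for $m<k$, and in particular for classical MPC with $k\ge2$.

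The next statement shows that the hypothesis cannot be weakened further in a qualitative sense.

**Corollary 8.** For a given system, the following are equivalent.

1. There are $k\in\mathbb N$ and $M\ge1$ with $V_\infty\le MV_k$ on $\mathbb X$.
2. For every $m$, every $\alpha\in(0,1)$ and all sufficiently large $N$, all closed-loop solutions with control horizon $m$ satisfy (1).
3. For some $N$, $m$ and $\alpha>0$, all closed-loop solutions with control horizon $m$ satisfy (1).

*Proof.* Under 1, Condition (4) holds with $\gamma_i\equiv M$. Then $\rho<1$ does not depend on $N$ and $\varepsilon_n\to0$, so $\alpha_{N,m}\to1$ as $N\to\infty$. This gives 2, which implies 3. Under 3 we have $V_\infty\le J^{\rm cl}\le V_N/\alpha$, which is 1 with $k=N$. ∎

## IV. EXACTNESS OF THE STABILITY CONDITION

Fix $N$, $(m_h)$ and $\mathcal B$. The *worst-case index* $\alpha^\star$ is the largest $\alpha\in[0,1]$ such that $\alpha J^{\rm cl}\le V_\infty(x(0))$ holds for every system obeying $\mathcal B$ and each of its closed-loop solutions. For $m_h\equiv m$, we call a cost array *periodic* if
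$$F(t+m,n+m)=F(t,n)+1,\qquad 0\le t\le n. \tag{9}$$

**Theorem 9.** Let $\mathcal B$ be any finite family of growth bounds.

**(a)** For every sequence of control horizons,
$$\alpha^\star=\inf\{F(0,N):F\text{ is a cost array},\ |F|\ge1\}, \tag{10}$$
and (1) holds with $\alpha=\alpha^\star$ for every system obeying $\mathcal B$.

**(b)** For $m_h\equiv m$, exactly one of the following alternatives holds.

1. $\alpha^\star>0$. In this case every system obeying $\mathcal B$ satisfies (2) with $\alpha=\alpha^\star$, and it is asymptotically stabilized if it satisfies (3).
2. A periodic cost array exists. In this case some system with finitely many states obeys $\mathcal B$ and (3) and has an $m$-periodic closed-loop solution with $x(0)\ne x^\star$ and $J^{\rm cl}=\infty$.

**(c)** The existence of a periodic cost array is a finite linear feasibility problem with at most $m(N+1)$ unknowns.

We first show that every cost array is produced by a system. Turning a solution of a linear program into a control system is the idea of [10, Theorem 5.3], where it is applied to a single step with $m=1$. Similar reasoning underlies performance estimation in optimization [18].

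**Lemma 10.** For every cost array $F$ there is a system obeying $\mathcal B$ and (3) which has a closed-loop solution with
$$L(t)=F(t,t),\qquad V_\infty(x(t))=V_N(x(t))=A_{\kappa(t)}-F(t,t).$$
If $F$ is periodic, the state space can be chosen finite and the solution $m$-periodic.

*Proof.* **Truncation.** Replace $F(t,n)$ by $\min\{F(t,n),A_{\kappa(t)}\}$. This preserves (A1), because $A_{\kappa(t)}$ is nondecreasing in $t$. It preserves (A2), (9) and the numbers $A_h$. It also preserves (A3), which involves only one value of $t$ and is stable under taking the minimum with a constant. The diagonal is unchanged, since
$$F(t,t)\le F(\sigma(h+1),\sigma(h)+N)=A_h\qquad\text{for }h=\kappa(t).$$
After this replacement,
$$F(t,n)=A_{\kappa(t)}\qquad\text{for }n\ge\sigma(\kappa(t))+N. \tag{11}$$

**The graph.** Take the pairs $(t,n)$ as vertices, with edges $(t,n)\to(t,n+1)$ and $(t,t)\to(t+1,t+1)$. The cost of an edge is the increase of $F$ along it, which is nonnegative by (A1).

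A path of length $i$ from $(t,n)$ ends at some $(t',n+i)$ with $t'\ge t$ and costs $F(t',n+i)-F(t,n)$. By (A1), the minimal cost is
$$V_i(t,n)=F(t,n+i)-F(t,n).$$
So (A3) says precisely that the bounds in $\mathcal B$ hold, and (11) gives $V_\infty=V_N$.

Now start at $(\sigma(h),\sigma(h))$, make $m_h$ steps along the diagonal, and then keep $t$ fixed for $N-m_h$ steps. By (A2), this path is optimal for the horizon $N$. Hence the diagonal is a closed-loop solution, and it has the stated costs and values.

If $F$ is periodic, identify $(t,n)$ with $(t+m,n+m)$, together with the corresponding edges. This does not change the costs of paths, and the diagonal becomes $m$-periodic.

**The equilibrium.** Merge all vertices with $V_N=0$ into one vertex $x^\star$, keeping all edges. By (11), $x^\star$ has a loop of cost zero. No value function changes. Indeed, old paths remain paths, while a new path up to its first visit to $x^\star$ is an old path and can be continued in the old graph at no cost. In the periodic case, all other vertices have representatives with $t<m$ and $n<N$, so finitely many remain.

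Let $\mathbb X$ be the vertex set. Let $U=\mathbb U$ be the edge set with the discrete metric, and let $\ell(x,u)$ be the cost of the edge $u$. An edge applied at its tail leads to its head. Applied elsewhere, it leads to one additional state outside $\mathbb X$. Finally, put $w=V_N$ on $\mathbb X$ and $w=1$ at the additional state, and set $d_X(x,y)=w(x)+w(y)$ for $x\neq y$. This is a metric with $d_X(x,x^\star)=V_N(x)$ on $\mathbb X$, so (3) holds. ∎

*Proof of Theorem 9.* Cost arrays are closed under addition, multiplication by positive numbers and finite pointwise limits. They are also closed under $F\mapsto\phi\circ F$ for concave nondecreasing $\phi$ with $\phi(0)=0$.

**(a)** Let $a$ be the infimum in (10). Since $\min\{n,1\}$ is a cost array, $a\le1$. By scaling, $a|F|\le F(0,N)$ for every cost array. Lemma 4 thus gives (1) with $\alpha=a$, and so $\alpha^\star\ge a$. Conversely, Lemma 10 gives $\alpha^\star|F|\le F(0,N)$ for every cost array, and so $\alpha^\star\le a$.

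**(b)** The consequences in 1 follow from (a) and Lemma 6. Those in 2 follow from Lemma 10, because each period costs one and $V_N(x(0))=F(m,N)\ge F(m,m)=1$. The two alternatives therefore exclude each other. It remains to construct a periodic array when $\alpha^\star=0$.

*Step 1: an array with $|F|=\infty$.* By (10) and composition with $\min\{\cdot,1\}$, there are arrays $F_r$ with $|F_r|=1$ and $F_r(0,N)\to0$. A subsequence converges pointwise to an array $G$ with $G(0,N)=0$.

If $G=0$, pass to a further subsequence with $F_r(r,r)\le2^{-r}$. Then $F=\sum_rF_r$ is finite at every point, and $|F|=\sum_r|F_r|=\infty$.

If $G\ne0$, define for $r\in\mathbb N_0$
$$G^r(t,n)=\begin{cases}G(t-rm,n-rm),&t\ge rm,\\0,&t<rm.\end{cases}$$
Each $G^r$ is a cost array. The only property not immediate from those of $G$ is (A2) for $h=r-1$, and this holds because $G(0,N-m)=0$. The sum $F=\sum_rG^r$ has finitely many nonzero terms at each point, and $|F|=\sum_r|G|=\infty$.

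*Step 2: bounded increments.* Write $L(t)=F(t,t)$ and $\lambda_t=L(t+1)-L(t)$. Let $\phi$ be continuous with $\phi(0)=0$ and with slope $1/\max\{1,\lambda_0,\dots,\lambda_t\}$ on $[L(t),L(t+1)]$. Then $\phi$ is concave and increasing, and the diagonal increments of $\phi\circ F$ are
$$\frac{\lambda_t}{\max\{1,\lambda_0,\dots,\lambda_t\}}\le1.$$
Their sum diverges. This is clear if $(\lambda_t)$ is bounded, and otherwise infinitely many of them equal one. We may thus assume $\lambda_t\le1$ and $L(t)\to\infty$.

*Step 3: averaging.* The linear map
$$(\Theta F)(t,n)=F(t+m,n+m)-F(m,m)$$
preserves cost arrays. By Step 2,
$$0\le(\Theta^hF)(t,n)\le L(n+hm)-L(hm)\le n.$$
For large $H$, define the cost array
$$G_H=\frac1{L(Hm)}\sum_{h=0}^{H-1}\Theta^hF .$$
Then $G_H(m,m)=1$, and
$$\Theta G_H-G_H=\frac{\Theta^HF-F}{L(Hm)}\to0\quad\text{pointwise as }H\to\infty.$$
By induction on $p$, this gives $G_H(pm,pm)\to p$. So the $G_H$ are pointwise bounded by (A1). A subsequence converges to a cost array $G$ with $\Theta G=G$ and $G(m,m)=1$, which is (9).

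**(c)** By the truncation in Lemma 10, we may require $F(t,n)=F(t,N)$ for $t<m$ and $n\ge N$. Together with (9), this determines $F$ from its values for $0\le t<m$ and $t\le n\le N$. It then suffices to impose (A1)–(A3) for $h=0$, $t<m$ and $n,s\le N$. These are finitely many linear conditions. ∎

For a single growth bound, the infimum in (10) is given by our formula. In the remainder of this section and in Section V we assume
$$V_N\le MV_k\quad\text{on }\mathbb X,\qquad 1\le k<N,\quad M\ge1. \tag{12}$$
This implies (4) with $\gamma_i\equiv M$, and the same implication holds for the corresponding conditions (A3). We write $q=1-1/M$, so that $\varepsilon_n=q^{\lfloor n/k\rfloor}$.

**Theorem 11.** Let $\mathcal B$ consist of the bound (12).

**(a)** If $m_h\equiv m\le N-k$, then $\alpha^\star=\max\{\alpha_{N,m},0\}$. If $\alpha_{N,m}>0$, equality holds throughout (1) for some system and closed-loop solution with $J^{\rm cl}>0$. If $\alpha_{N,m}\le0$, alternative 2 of Theorem 9(b) holds.

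**(b)** If $m_h>N-k$ for some $h$, then $\alpha^\star=0$.

*Proof.* **(a)** Let $g_0=1$ and define $g_1,g_2,\dots\ge0$ by equality in (7). With $h=\lfloor t/m\rfloor$ and $S_h=g_0+\dots+g_h$, put
$$F(t,n)=\begin{cases}\sum_{p=0}^hg_p(1-\varepsilon_{n-pm}),&n<hm+N,\\ S_h,&n\ge hm+N.\end{cases} \tag{13}$$

Equality in (7) means that $F((h+1)m,hm+N)=S_h$. This is (A2), and $A_h=S_h$.

Clearly $F(0,0)=0$, and $F$ is nondecreasing in $n$. When $h$ increases by one, a nonnegative term is added for $n<hm+N$, while for $n\ge hm+N$ the new value is at least $S_h$ by (A2). So (A1) holds.

For (A3), note that $F(t,\cdot)\le S_h$. It therefore suffices to show
$$F(t,s+k)\ge qF(t,s)+(1-q)S_h.$$
For $s+k<hm+N$ this holds with equality, because $\varepsilon_{n+k}=q\varepsilon_n$. Otherwise the left hand side equals $S_h$. Hence $F$ is a cost array.

Summing the recursion for $g_h$ and using (6) yields
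$$|F|=1+(1-\alpha_{N,m})|F|\qquad\text{in }[0,\infty].$$
If $\alpha_{N,m}>0$, then $|F|$ is finite by the proof of Theorem 2, and so $|F|=1/\alpha_{N,m}$. If $\alpha_{N,m}\le0$, the identity forces $|F|=\infty$. The assertions now follow from Theorem 2, Theorem 9 and Lemma 10.

**(b)** For this $h$, let $F(t,n)=1$ if $t\ge\sigma(h+1)$ and $n>\sigma(h)+N$, and let $F(t,n)=0$ otherwise. Then (A1) holds. Both sides of (A2) vanish for indices up to $h$ and equal one for larger indices. For $t<\sigma(h+1)$, all terms in (A3) vanish. For $s\ge t\ge\sigma(h+1)$ we have $s+k>\sigma(h)+N$, so the left hand side of (A3) equals one. Since $F(0,N)=0$ and $|F|=1$, (10) gives $\alpha^\star=0$. ∎

For $m<k$ and $M>1$, the system built from (13) has $L(m)=0$ and
$$V_N(x(m))=1+g_1>1=V_N(x(0)).$$
Thus, for every prediction horizon, $V_N$ can fail to be a Lyapunov function. Theorem 2 therefore cannot be obtained from the relaxed Lyapunov inequality used in [10]–[12].

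We now determine the smallest $N>k$ for which $\alpha^\star>0$. The case $k=1$ corresponds to [12, Proposition 6].

**Proposition 12.** Let $\mathcal B$ consist of the bound (12) with $M>1$, and put $\theta=\ln M-\ln(M-1)$.

**(a)** For $m=1$ and $N-1=ak+r$ with $0\le r<k$,
$$\alpha_{N,1}=\frac{1-q^a(kM-r)}{1-q^a}. \tag{14}$$
The smallest $N$ with $\alpha^\star>0$ differs from $1+k\ln(kM)/\theta$ by at most $k$.

**(b)** The smallest $N$ for which some constant control horizon gives $\alpha^\star>0$ differs from $2k\ln2/\theta$ by at most $2k$.

As $M\to\infty$, these horizons grow like $kM\ln(kM)$ and $2\ln(2)\,kM$, respectively.

*Proof.* By (6) and Theorem 11, $\alpha^\star>0$ holds if and only if
$$\sum_{l=0}^\infty\varepsilon_{N-m+lm}<1. \tag{15}$$
Note that (15) forces $N-m\ge k$.

For $m=1$, the sum equals
$$(k-r)q^a+kMq^{a+1}=q^a(kM-r),$$
which gives (14). The sum decreases with $N$ and equals $kMe^{-a\theta}$ for $r=0$. This proves (a).

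For (b), let $z=e^{-\theta/k}$, so that $\varepsilon_n\ge z^n$. Then (15) implies $z^{N-m}/(1-z^m)<1$. Hence
$$2z^{N/2}\le z^{N-m}+z^m<1,$$
that is, $N>2k\ln2/\theta$. Conversely, take $b=\lfloor\ln2/\theta\rfloor+1$, $m=bk$ and $N=2m$. Then the sum in (15) equals $q^b/(1-q^b)<1$. ∎

The other extreme $k=N-1$ gives a particularly simple criterion. It also covers $\delta=0$, since the computation of (14) does not use $M>1$.

**Corollary 13.** For $m=1$ and the single bound $V_N\le(1+\delta)V_{N-1}$ with $\delta\ge0$,
$$\alpha^\star=(1+\delta)\max\{1-(N-1)\delta,\,0\}.$$
In particular, all systems satisfying this bound and (3) are asymptotically stabilized if and only if $\delta<1/(N-1)$.

*Proof.* Apply Theorem 11 and (14) with $k=N-1$, $M=1+\delta$, $a=1$ and $r=0$. ∎

So, under (3), classical MPC is stabilizing once the optimal cost per step $V_N/N$ lies below $V_{N-1}/(N-1)$ by a uniform factor. Ratios of consecutive value functions appear already in [4], [5], where they are combined with a comparison between the value function and the stage cost. No such comparison is needed here.

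## V. TIME VARYING CONTROL HORIZON

In networked control, a lost packet prolongs the use of the current control sequence, so the $m_h$ are not known in advance. In [11], [12] this is handled by using $V_N$ as a common Lyapunov function. That argument is not available under (12), but the renewal inequality takes its place.

**Theorem 14.** Let (12) hold and let $\alpha_{N,1}>0$. Then every closed-loop solution with control horizons $m_h\in\{1,\dots,N-k\}$ satisfies (1) and (2) with $\alpha=\alpha_{N,1}$. If (3) holds as well, $x^\star$ is asymptotically stable, uniformly over all such sequences. Neither the constant $\alpha_{N,1}$ nor the limit $N-k$ can be increased.

*Proof.* We have $\varepsilon_{n+d}\ge q^d\varepsilon_n$ for all $n,d\in\mathbb N_0$. For $m\le N-k$, the number $e=\varepsilon_{N-m}$ satisfies $e\le q$. Since $(1-q^{m-1}e)/(1-e)$ is nondecreasing in $e$,
$$\frac{1-\varepsilon_{N-1}}{1-\varepsilon_{N-m}}\le\frac{1-q^{m-1}e}{1-e}\le\frac{1-q^m}{1-q}=\sum_{d=0}^{m-1}q^d .$$
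Consequently, for every $n$,
$$\frac{\varepsilon_n}{1-\varepsilon_{N-m}}\le\frac1{1-\varepsilon_{N-1}}\sum_{d=0}^{m-1}\varepsilon_{n+d}.$$
Inserting this into (7) with $m=m_h$ gives
$$g_{h+1}\le\frac1{1-\varepsilon_{N-1}}\sum_{p=0}^hg_p\sum_{n=\sigma(h)}^{\sigma(h+1)-1}\varepsilon_{N+n-\sigma(p)} .$$
Now sum over $h<H$. For fixed $p$, the ranges of $n$ are disjoint and satisfy $n\ge\sigma(p)$. Therefore
$$A_H-A_0\le\frac{A_H}{1-\varepsilon_{N-1}}\sum_{n\ge N}\varepsilon_n=(1-\alpha_{N,1})A_H .$$
This proves (1), and Lemma 6 gives (2). The last assertion follows from Theorem 11(a) with $m=1$ and from Theorem 11(b). ∎

Hence, if every packet carries a whole optimal sequence, up to $N-k-1$ consecutive losses leave the guarantee of classical MPC intact. One further loss can invalidate every performance bound.

## VI. EXAMPLE

Consider the system on $\mathbb X=\mathbb R^4$ given by
$$x^+=(x_2,\ x_3,\ x_4,\ \psi(x)+u),\qquad u\in\mathbb U=\{0\}\cup\{\pm2^j:j\in\mathbb Z\}.$$
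The input is logarithmically quantized, cf. [19], and $\psi$ is any continuous function with $\psi(x)^2\le\frac98\|x\|^2$. We take $x^\star=0$ and
$$\ell(x,u)=x_1^2+\delta\|x\|^2,\qquad 0\le\delta\le10^{-3}.$$
Minimizers exist, because $\mathbb U$ is closed, the cost is continuous, and a bound on the cost bounds all inputs on which it depends.

For every real $z$ there is $u\in\mathbb U$ with $|z+u|\le|z|/3$. We can thus achieve $(x_4^+)^2\le\|x\|^2/8$ in each step. With $y_n=x_1(n)$ we have $x(n)=(y_n,\dots,y_{n+3})$. Along this trajectory, for every $T$,
$$\sum_{n<T+4}y_n^2\le\|x(0)\|^2+\frac48\sum_{n<T+3}y_n^2 .$$
Hence $\sum_ny_n^2\le2\|x(0)\|^2$ and $V_\infty(x)\le2(1+4\delta)\|x\|^2$. On the other hand, $V_4(x)\ge\|x\|^2$. So (3) and (12) hold for all $N>4$ with $k=4$ and $M=2.008$.

Formula (14) gives
$$\alpha_{14,1}>0.12,\qquad \alpha_{41,1}>0.99 .$$
By Theorem 14, the horizon $N=14$ stabilizes the origin for all control horizons varying in $\{1,\dots,10\}$.

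We compare this with the condition $V_i\le\gamma_iV_1$ of [12]. At $x=(0,1,0,0)$ we have $V_1(x)=\delta$ and $V_2(x)\ge1+2\delta$. For $\delta=0$ the condition fails. For $\delta=10^{-3}$ it forces $\gamma_i\ge1002$ for all $i\ge2$. The formula in Remark 7 is nonincreasing in each $\gamma_i$. By the proof of Proposition 12, it therefore cannot be positive unless $N>6900$ for $m=1$, or $N>1380$ for arbitrary $m$.

For $\delta=0$, the detectability assumption of [14] fails as well. It asks for a positive definite state measure $\omega$, a constant $c>0$ and a function $W\ge0$ with $W(0)=0$ and
$$W(f(x,u))-W(x)\le\ell(x,u)-c\,\omega(x).$$
Starting at the origin with $u=1$ gives two steps of zero cost through $(0,0,0,1)$, after which $W$ would be negative. In [13] and [14, Remark 5], output costs of this kind are handled by first rewriting the stage cost. Theorem 2 applies to them directly.

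## VII. CONCLUSIONS

The closed formula of [12] extends from bounds in terms of $V_1$ to bounds in terms of any $V_k$ with $k\le N-m$, although $V_N$ then ceases to be a Lyapunov function. For the bound $V_N\le MV_k$, the extended formula gives the exact worst-case performance and stability threshold, and the guarantee for $m=1$ covers all control horizons varying up to $N-k$. For general finite families of growth bounds and constant control horizon, worst-case stability is decided by a finite linear feasibility problem.

When the $\gamma_i$ depend on $i$, we claim Formula (5) only as a lower bound for the exact index (10). Our extremal systems are graphs with possibly nonunique minimizers, so additional structure such as linearity or convexity may allow shorter horizons.

## REFERENCES

[1] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2017.

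[2] L. Grüne and J. Pannek, *Nonlinear Model Predictive Control: Theory and Algorithms*, 2nd ed. Springer, 2017.

[3] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[4] J. S. Shamma and D. Xiong, "Linear nonquadratic optimal control," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[5] J. A. Primbs and V. Nevistić, "Feasibility and stability of constrained finite receding horizon control," *Automatica*, vol. 36, 2000.

[6] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[7] S. E. Tuna, M. J. Messina, and A. R. Teel, "Shorter horizons for model predictive control," in *Proc. American Control Conference*, 2006.

[8] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Automat. Control*, vol. 51, 2006.

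[9] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[10] L. Grüne, "Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[11] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.*, vol. 48, 2010; arXiv:1006.2529.

[12] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizons," arXiv:1203.6783, 2012.

[13] J. Köhler, M. A. Müller, and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control – extended version," arXiv:2005.12413.

[14] J. Köhler, M. N. Zeilinger, and L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," *IEEE Trans. Automat. Control*, vol. 68, 2023; arXiv:2110.11021.

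[15] B. Azmi and K. Kunisch, "Receding horizon control for the stabilization of the wave equation," *Discrete Contin. Dyn. Syst.*, vol. 38, 2018.

[16] M. Perez, I. Sanchez, F. Fele, and D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017, 2026.

[17] A. Bahari Kordabad, R. Majumdar, S. Soudjani, and A. Taheri, "Rethinking terminal conditions in model predictive control with Lean verification," arXiv:2612.39465, 2026.

[18] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

[19] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 46, 2001.
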